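# A Stam inequality for the Wasserstein discrepancy of combined discrete p-values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lancaster's mid-p and mean-value chi-squared statistics are the versions of a discrete test statistic that lie closest, in Wasserstein distance, to a continuous target. The squared distance $\delta$ that remains measures how discrete the p-value is. This paper determines how $\delta$ behaves when independent statistics are added, as they are when data are pooled or p-values are combined. Addition never increases $\delta$ if and only if the target is log-concave. For the standard normal target,
$$\frac1{\delta(X_1+X_2)}\ \ge\ \frac1{\delta(X_1)}+\frac1{\delta(X_2)}-4$$
for all independent discrete $X_1,X_2$, without moment, lattice or shape assumptions. No non-normal target satisfies such an inequality, whatever the additive constant. A version with a universal multiplicative constant holds for every log-concave target, including Fisher's, and for any number of summands. We also obtain the exact asymptotic discrepancy of identically distributed lattice sums.

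## 1. Introduction

### 1.1 The discreteness that remains after adjustment

Classical methods for combining p-values add scores that have a known continuous null distribution $G$. Up to sign, this target is $\chi^2_2$ for Fisher's method, normal for Stouffer's, logistic for George's and uniform for Edgington's. A discrete statistic $X$ cannot be transformed to have distribution $G$. Contador and Wu [7, 8] proposed transforming it to be as close to $G$ as possible. What is left is the *discrepancy*
$$\delta_G(X)=\min_{h\text{ nondecreasing}}W_2^2\big(h(X),G\big). \tag{1}$$
They showed that the minimizers include Lancaster's mid-p-value and his mean-value-$\chi^2$ statistic [11]. In the latter case $\delta_G(X)=4-\nu(X)$, where $\nu(X)$ is the null variance of that statistic. Problem (1) is also known as quantization with prescribed weights [20].

The discrepancy has a direct effect on testing. Suppose that Lancaster's statistics from many independent copies of a nonconstant $X$ are added and referred to the chi-squared distribution at level $\alpha$. By the central limit theorem, the size tends to $1-\Phi\{2\Phi^{-1}(1-\alpha)/\sqrt{\nu(X)}\}$. The ratio $1-\delta_G(X)/\mathrm{Var}(G)$ is also recommended in [8] for choosing among combination methods.

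Most discrete statistics are themselves sums. A binomial count is a sum over subjects, and a combination statistic is a sum over studies. We therefore ask: *does adding independent evidence make a p-value less discrete, and by how much?*

It is shown in [7] that $\delta_G(X)\to0$ as the largest probability mass of $X$ tends to zero, and Table 1 there shows $\nu$ growing with the binomial sample size. Neither fact compares the discrepancy of a sum with those of its terms.

Two lines of earlier work give partial information. Rio's Wasserstein bound in the central limit theorem [15] controls the normal discrepancy of a sum by its fourth-moment Lyapunov ratio. For $n$ summands this ratio is at least $1/n$, however nearly continuous they already are.

The second line concerns the uniform target, for which $12\,\delta_G(X)=\sum_x\mathbb P(X=x)^3$. Monotonicity is then Young's convolution inequality, and the quantitative question concerns Rényi entropy power. Inequalities of this kind are known for densities [4], for discrete log-concave laws [5], and for Bernoulli sums and the largest probability mass [12]. See [18, 19] for Shannon entropy. These functionals ignore the order of the atoms. For other targets, the contribution of an atom to $\delta_G$ depends on its quantile, which convolution changes.

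### 1.2 Contributions of this work

First, we characterize the targets for which adding an independent statistic never increases the discrepancy. They are exactly the log-concave ones (Theorem 3.1).

Second, for the standard normal target we prove that $1/\delta_\Phi-4$ is superadditive over all independent discrete variables (Theorem 4.1). This has the form of Stam's inequality for reciprocal Fisher information [17]. Kagan's discrete Stam inequality [9] uses differences of neighbouring masses on the integers. Here the supports are arbitrary, and the functional depends only on the p-value. The leading constant 1 is optimal and characterizes normal targets (Corollary 3).

Third, we prove an inequality with one universal constant for all log-concave targets (Theorem 4.4). It determines the order of $4-\nu$ uniformly over binomial and hypergeometric tests. For identically distributed lattice summands we find the exact first-order term, assuming only a finite variance (Theorem 4.5).

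All proofs are in the Appendix.

## 2. Expressing the discrepancy through the density-quantile function

A *target* is a distribution $G$ with finite variance whose density $g$ is continuous and positive on an open interval and zero elsewhere. Its density-quantile function is
$$I_G(u)=g(G^{-1}(u)),\qquad 0<u<1.$$
The density $g$ is log-concave if and only if $I_G$ is concave [2, Proposition A.1]. In that case we extend $I_G$ continuously to $[0,1]$. For the standard normal distribution $\Phi$, with density $\phi$, we write $I=I_\Phi$. It satisfies $I(0)=I(1)=0$ and $I''=-1/I$.

Let $X$ take countably many real values, with distribution function $F$, masses $p(x)$ and largest mass $\Delta(X)$. Couple $X=F^{-1}(U)$ and $Y=G^{-1}(U)$ through one uniform variable $U$. This coupling is optimal for every nondecreasing $h$ in (1). Hence, as in [7], the minimizer is $Z=\mathbb E(Y\mid X)$ and
$$\delta_G(X)=\mathbb E\,\mathrm{Var}(Y\mid X)=\mathrm{Var}(G)-\mathrm{Var}(Z)\in(0,\mathrm{Var}(G)]. \tag{2}$$

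The discrepancy is unchanged by strictly increasing transformations of $X$. In particular, $X$ and its left-tailed p-value $F(X)$ have the same discrepancy. By *Fisher's target* we mean the law of $2\log U$. For this target, $-Z$ is Lancaster's mean-value-$\chi^2$ statistic.

For $x\in\mathbb R$ and $0\le s\le1$, put $u_X(x,s)=F(x-)+s\,p(x)$. The *profile* of an atom $x$ is the function
$$\ell_X(x,s)=\frac{I_G(u_X(x,s))}{p(x)},\qquad 0<s<1.$$
For a positive continuous function $\ell$ on $(0,1)$, define
$$V(\ell)=\int_0^1\!\!\int_0^1\frac{k(s,t)}{\ell(s)\ell(t)}\,ds\,dt,\qquad k(s,t)=\min(s,t)-st.$$
Put $\Psi(\ell)=V(\ell)^{-1/2}$ and $\Psi(0)=0$. Since $k(s,t)=\mathrm{Cov}(1_{\{U>s\}},1_{\{U>t\}})$, we have $V(\ell)=\mathrm{Var}\,q(U)$ whenever $q'=1/\ell$. Therefore
$$v_X(x):=\mathrm{Var}(Y\mid X=x)=V(\ell_X(x,\cdot)),\qquad \delta_G(X)=\mathbb E\,v_X(X). \tag{3}$$

The following lemma turns inequalities between profiles into inequalities between variances. Write $m(s)=\min(s,1-s)$.

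**Lemma 2.1.** *Let $\ell$ be positive and continuous on $(0,1)$.*

*(a) Suppose $\ell\ge\sum_ic_i\ell_i$, where the sum is countable, $c_i\ge0$, and each $\ell_i$ is either positive and continuous or identically zero. Then $\Psi(\ell)\ge\sum_ic_i\Psi(\ell_i)$.*

*(b) If $\ell$ is concave, then $2\ell(\frac12)m(s)\le\ell(s)\le2\ell(\frac12)$ and*
$$\frac1{48\,\ell(\frac12)^2}\le V(\ell)\le\frac1{2\,\ell(\frac12)^2}.$$

## 3. Monotonicity under pooling

**Theorem 3.1.** *For a target $G$, the following are equivalent.*

1. *$G$ is log-concave.*
2. *$\delta_G(X_1+X_2)\le\delta_G(X_1)$ for all independent discrete $X_1,X_2$.*
3. *$\delta_G(X+B)\le\delta_G(X)$ for every finitely supported $X$ and an independent $B\sim\mathrm{Bernoulli}(1/2)$.*

The four classical targets in Section 1.1 are log-concave. The $\chi_1^2$ distribution is not, so for that target a single extra coin toss can increase the discrepancy. Log-concavity is familiar in quantization as a sufficient condition for uniqueness of a locally optimal quantizer [10]. For the present property it is also necessary.

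Applying the theorem to Fisher's target gives the following.

**Corollary 1.** *For independent discrete $X_1,X_2,\dots$, the variance $\nu(X_1+\dots+X_K)$ of Lancaster's statistic is nondecreasing in $K$.*

Thus, for $\alpha<1/2$, enlarging every study by independent observations can only move the limiting size of Lancaster's test closer to $\alpha$.

## 4. How fast the discrepancy decreases

### 4.1 The normal target

**Theorem 4.1.** *For all independent discrete random variables $X_1,X_2$,*
$$\frac1{\delta_\Phi(X_1+X_2)}\ \ge\ \frac1{\delta_\Phi(X_1)}+\frac1{\delta_\Phi(X_2)}-4. \tag{4}$$

To read this in terms of p-values, let $P_1,\dots,P_n$ be independent and discrete, and let $h_1,\dots,h_n$ be any strictly increasing scores. Let $P$ be the exact left-tailed p-value of $\sum_jh_j(P_j)$. By induction and the invariance noted in Section 2,
$$\frac1{\delta_\Phi(P)}-4\ \ge\ \sum_{j=1}^n\Big(\frac1{\delta_\Phi(P_j)}-4\Big).$$
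The right side does not depend on the scores. The same bound therefore covers the exact versions of Fisher's, Lancaster's and Stouffer's combinations, with any positive weights.

The proof rests on two lemmas. For an atom $x$, define the chord of its normal profile by
$$\bar\ell_X(x,s)=\frac{(1-s)I(F(x-))+sI(F(x))}{p(x)}.$$
It is positive on $(0,1)$ unless $X$ is constant, in which case it vanishes.

**Lemma 4.2.** *Let $G=\Phi$, let $X_0,\dots,X_n$ be independent and discrete with sum $S$, and let $a_j\ge0$ satisfy $\sum_{j=0}^na_j^2=1$. For every atom $w$ of $S$ and every $s\in(0,1)$,*
$$\ell_S(w,s)\ \ge\ \mathbb E\Big[a_0\,\ell_{X_0}(X_0,s)+\sum_{j=1}^na_j\,\bar\ell_{X_j}(X_j,s)\ \Big|\ S=w\Big].$$

Concavity of $I$ alone would give weights that sum to one. The gain comes from allowing their *squares* to sum to one. The underlying Gaussian fact is the shift inequality [3], whose functional form is the reverse Bobkov inequality of Barthe and Maurey [1]. We apply it after writing the summands as monotone images of independent normal variables, a device used by Rioul [16] for the entropy power inequality.

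The second lemma bounds the loss caused by replacing a profile with its chord.

**Lemma 4.3.** *Let $G=\Phi$ and $\theta(v)=(1-2v)_+/\sqrt v$. Every atom $x$ of a discrete variable $X$ satisfies*
$$\Psi(\bar\ell_X(x,\cdot))\ge\theta(v_X(x)).$$

### 4.2 Fisher's target and other log-concave targets

**Theorem 4.4.** *There is a universal constant $c>0$ such that, for every log-concave target $G$, every $n$ and all independent discrete $X_1,\dots,X_n$,*
$$\frac1{\delta_G(X_1+\dots+X_n)}\ \ge\ c\sum_{j=1}^n\frac{1-\Delta(X_j)}{\delta_G(X_j)}. \tag{5}$$

The factor $1-\Delta(X_j)$ discounts nearly constant summands. It cannot be replaced by a smaller power of itself, as sums of $n$ Bernoulli$(1/n)$ variables and the next corollary show.

**Corollary 2.** *There are universal constants $c',C'>0$ such that, for every log-concave target and every finite sum $X$ of independent Bernoulli variables,*
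$$\frac{c'}{1+\mathrm{Var}(X)}\le\frac{\delta_G(X)}{\mathrm{Var}(G)}\le\frac{C'}{1+\mathrm{Var}(X)}.$$

Binomial and hypergeometric variables are distributed as such sums. For these tests, $4-\nu$ is therefore of order $1/(1+\mathrm{Var}(X))$, uniformly from rare events to large balanced samples.

### 4.3 Identically distributed summands and optimality

Let $N$ be standard normal and $T=G^{-1}\circ\Phi$. Define
$$J_G=\mathbb E\,T'(N)^2=\int_{\mathbb R}\frac{\phi(x)^3}{I_G(\Phi(x))^2}\,dx\in(0,\infty].$$

**Theorem 4.5.** *Let $S_n$ be a sum of $n$ i.i.d. integer-valued variables with maximal span 1 and variance $\sigma^2\in(0,\infty)$. For every target,*
$$\liminf_{n\to\infty}n\,\delta_G(S_n)\ge\frac{J_G}{12\sigma^2}.$$
*If $G$ is log-concave, then $J_G<\infty$ and $n\,\delta_G(S_n)\to J_G/(12\sigma^2)$.*

For Fisher's target this gives
$$4-\nu(S_n)\sim\frac1{3n\sigma^2}\int_{\mathbb R}\frac{\phi^3}{\Phi^2}\approx\frac{0.397}{n\sigma^2}. \tag{6}$$
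For the normal target $J_\Phi=1$. Hence the ratio of the two sides of (4) tends to one when $X_1,X_2$ are Binomial$(K,1/2)$ and $K\to\infty$. Every non-normal target has a smaller leading constant.

**Corollary 3.** *Let $G$ be a target. Suppose that $c>0$ and $C<\infty$ satisfy*
$$\frac1{\delta_G(X_1+\dots+X_n)}\ge n\Big(\frac c{\delta_G(X_1)}-C\Big)$$
*for all $n$ and all i.i.d. discrete summands. Then $c\le\mathrm{Var}(G)/J_G\le1$, and the last inequality is strict unless $G$ is normal. Consequently, (4) holds for $\delta_G$ with some finite constant in place of $4$ if and only if $G$ is normal.*

The ratio $\mathrm{Var}(G)/J_G$ is $\pi/(2\sqrt3)\approx0.91$ for the uniform target and about $0.84$ for Fisher's.

## 5. Numerical illustration

The values below are not used in the proofs. Table 1 evaluates (2) for the normal target and $X\sim\mathrm{Binomial}(K,1/2)$. The lower bound applies (4) to the two halves of the sample.

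**Table 1.** Reciprocal normal discrepancy.

| $K$ | 1 | 2 | 4 | 8 |
|---|---|---|---|---|
| $1/\delta_\Phi(X)$ | 2.75 | 5.20 | 11.2 | 23.7 |
| Lower bound (4) | – | 1.50 | 6.4 | 18.5 |
| Asymptotic value $3K$ | 3 | 6 | 12 | 24 |

Since $5.20<2\times2.75$, an additive constant is needed even for two fair coins.

For Fisher's target and $K=5,10,20$, formula (6) gives $\nu\approx3.68,\ 3.84,\ 3.92$. The values reported in [7, Table 1] are $3.61,\ 3.83,\ 3.92$. Convergence is slower for skewed counts: for Binomial$(20,0.1)$, the formula gives $3.78$ against the reported $3.37$.

## 6. Discussion

Log-concave targets are exactly those for which pooling never increases the Wasserstein discrepancy. For all of them, reciprocal discrepancies accumulate up to a universal factor once nearly constant summands are discounted. For normal targets, and only for them, they accumulate with coefficient one and a bounded loss per summand.

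Two constants remain undetermined. The best additive constant in (4) lies in $[1,4]$, where the lower bound comes from a constant summand. The constant produced by our proof of (5) is small, so that theorem identifies an order of magnitude rather than a usable numerical bound. It would be interesting to know whether the bound $\mathrm{Var}(G)/J_G$ in Corollary 3 is close to the best leading constant for Fisher's target.

## Appendix A. Proofs

### A.1 Proof of Lemma 2.1

(a) It suffices to treat finite sums in which every $c_i\Psi(\ell_i)$ is positive. The function $(x,y)\mapsto1/(xy)$ is convex on the positive quadrant, and $k\ge0$. So $V$ is convex, decreasing and homogeneous of degree $-2$.

Put $c=\sum_ic_i\Psi(\ell_i)$. Then $\ell/c$ dominates a convex combination of the functions $\ell_i/\Psi(\ell_i)$, each of which has $V=1$. Hence $V(\ell/c)\le1$, which says $\Psi(\ell)\ge c$.

(b) The lower bound on $\ell$ follows from concavity and nonnegativity. The upper bound follows from $2\ell(\frac12)\ge\ell(s)+\ell(1-s)$. Finally, $V(1)=1/12$ and $V(m)=2$, these being the variances of the standard uniform and Laplace laws. ∎

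### A.2 Proof of Theorem 3.1

Let $S=X_1+X_2$, and let $p_1,p_2$ be the mass functions of the summands. Conditioning on $X_2$ gives
$$u_S(w,s)=\sum_yp_2(y)\,u_{X_1}(w-y,s). \tag{7}$$

*1 implies 2.* Apply Jensen's inequality to $I_G$ in (7), and discard the nonnegative terms for which $w-y$ is not an atom of $X_1$. This gives
$$I_G(u_S(w,s))\ge\sum_{y:\,p_1(w-y)>0}p_2(y)p_1(w-y)\,\ell_{X_1}(w-y,s).$$
Dividing by $\mathbb P(S=w)$ yields $\ell_S(w,s)\ge\mathbb E[\ell_{X_1}(X_1,s)\mid S=w]$. By Lemma 2.1(a) and Jensen's inequality,
$$v_S(w)\le\big(\mathbb E[v_{X_1}(X_1)^{-1/2}\mid S=w]\big)^{-2}\le\mathbb E[v_{X_1}(X_1)\mid S=w].$$
Taking expectations proves statement 2, which clearly implies statement 3.

*3 implies 1.* Suppose that $I_G$ is not concave. Since it is continuous, there are $0<u_0<u_1<1$ such that
$$I_*:=I_G\Big(\frac{u_0+u_1}2\Big)<A:=\frac{I_G(u_0)+I_G(u_1)}2.$$
Fix an integer $M\ge1$ with $A^2/I_*^2>1+3/(4M)$. For small $\epsilon>0$, define $X$ as follows.

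- For $i=1,\dots,M$, put mass $\epsilon I_G(u_0)i/M$ at the integer $i-M$, and mass $\epsilon I_G(u_1)i/M$ at the integer $M+1-i$.
- Put mass $u_0$ in $(-M-1,-M)$, mass $u_1-u_0$ in $(0,1)$, and the remaining mass in $(M+1,M+2)$.

Divide the last three masses among finitely many atoms, so finely that their total contribution to $\delta_G(X)$ is at most $\epsilon^4$. This is possible because averages of $G^{-1}\in L^2(0,1)$ over interval partitions converge to it in $L^2$ as the mesh tends to zero.

Let $\epsilon\to0$. Uniformly in $s$, we have $u_X(j,s)\to u_0$ for integers $-M\le j\le0$, and $u_X(j,s)\to u_1$ for $1\le j\le M+1$. By (3), an atom of mass $p$ whose quantile interval shrinks to $u\in(0,1)$ contributes $(1+o(1))p^3/(12I_G(u)^2)$. Therefore
$$\frac{12\,\delta_G(X)}{\epsilon^3}\to2A\sum_{i=1}^M\Big(\frac iM\Big)^3=2A\Big(\frac M4+\frac12+\frac1{4M}\Big).$$

The atom of $X+B$ at $1$ has mass $\epsilon A$. By (7), its quantile interval shrinks to $(u_0+u_1)/2$. The other integer atoms have masses $\epsilon I_G(u_r)(i-\frac12)/M$ and limiting quantiles $u_r$, for $r=0,1$ and $i=1,\dots,M$. Keeping only these atoms gives
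$$\liminf_{\epsilon\to0}\frac{12\,\delta_G(X+B)}{\epsilon^3}\ge\frac{A^3}{I_*^2}+2A\Big(\frac M4-\frac1{8M}\Big).$$
This exceeds the previous limit by $A\{A^2/I_*^2-1-3/(4M)\}>0$. So statement 3 fails for small $\epsilon$. ∎

### A.3 Proof of Lemma 4.2

For a standard normal $N$ and any event $A$,
$$\mathbb E(-N1_A)\le I(\mathbb P(A)), \tag{8}$$
with equality when $A=\{\Phi(N)\le u\}$. To see this, put $t=\Phi^{-1}(\mathbb P(A))$ and take expectations in $(t-N)(1_{\{N\le t\}}-1_A)\ge0$. The cases $\mathbb P(A)\in\{0,1\}$ are trivial.

Realize $X_j=F_j^{-1}(\Phi(N_j))$ with independent standard normal $N_0,\dots,N_n$, and put $R_j=S-X_j$. Define
$$A=\{\Phi(N_0)\le u_{X_0}(w-R_0,s)\}.$$
With $\mathcal N=(N_1,\dots,N_n)$, we have
$$\mathbb P(A\mid\mathcal N)=(1-s)\,\mathbb P(S<w\mid\mathcal N)+s\,\mathbb P(S\le w\mid\mathcal N). \tag{9}$$
In particular, $\mathbb P(A)=u_S(w,s)$.

Conditioning on $\mathcal N$ and using the equality case of (8),
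$$\mathbb E(-N_01_A)=\mathbb E\,I(u_{X_0}(w-R_0,s))\ge\mathbb E\big[\ell_{X_0}(X_0,s)1_{\{S=w\}}\big].$$
The inequality discards the event that $w-R_0$ is not an atom of $X_0$.

For $j\ge1$, first use (9) and then condition on all the normal variables except $N_j$. In the same way,
$$\begin{aligned}
\mathbb E(-N_j1_A)&=(1-s)\,\mathbb E(-N_j1_{\{S<w\}})+s\,\mathbb E(-N_j1_{\{S\le w\}})\\
&=\mathbb E\big[(1-s)I(F_j((w-R_j)-))+sI(F_j(w-R_j))\big]\\
&\ge\mathbb E\big[\bar\ell_{X_j}(X_j,s)1_{\{S=w\}}\big].
\end{aligned}$$
Now apply (8) to the standard normal variable $N=\sum_ja_jN_j$, and divide by $\mathbb P(S=w)$. ∎

### A.4 Proof of Lemma 4.3

We use the classical moment bound for increasing failure rates, in the following form.

**Auxiliary Lemma A.1.** *If $\xi$ has a log-concave density on an interval, and $f\ge0$ is concave there, then $\mathbb Ef(\xi)^2\le2(\mathbb Ef(\xi))^2$.*

*Proof.* The set $\{(t,y):f(y)\ge t\}$ is convex, and marginals of log-concave functions are log-concave [14]. Hence $H(t)=\mathbb P(f(\xi)\ge t)$ is log-concave. Since $H(0)=1$, it follows that $H(t+t')\le H(t)H(t')$ for $t,t'\ge0$. Integrate over the positive quadrant. ∎

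*Proof of Lemma 4.3.* If $X$ is constant, then $v_X(x)=1$ and both sides vanish. Otherwise write $\ell=\ell_X(x,\cdot)$, $\bar\ell=\bar\ell_X(x,\cdot)$, $v=V(\ell)$ and $\bar v=V(\bar\ell)$. Both variances are finite by Lemma 2.1(b).

Let $(Kf)(s)=\int_0^1k(s,t)f(t)\,dt$. For $f=1/\ell$ or $f=1/\bar\ell$, the function $t(1-t)f(t)$ is bounded. Thus $Kf$ is continuous on $[0,1]$, vanishes at both ends, and satisfies $(Kf)''=-f$.

From $I''=-1/I$ we get $\ell''=-1/\ell$. Since $\ell-\bar\ell$ also vanishes at both ends,
$$\ell-\bar\ell=K(1/\ell). \tag{10}$$
Introduce the Stein kernels
$$\tau=\frac{K(1/\ell)}{\ell},\qquad\bar\tau=\frac{K(1/\bar\ell)}{\bar\ell},$$
whose integrals over $(0,1)$ are $v$ and $\bar v$. We claim that
$$\int_0^1\tau^2\le2v^2,\qquad\int_0^1\bar\tau^2\le2\bar v^2. \tag{11}$$

For the first bound, put $y=\Phi^{-1}(u_X(x,s))$. When $s$ is uniform, $y$ has a truncated normal density. Let $c_0(1-u)+c_1u$ be the affine function that agrees with $I(u)$ at $F(x-)$ and $F(x)$. Concavity of $I$ gives $c_0,c_1\ge0$. By (10),
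$$1-\tau=\frac{\bar\ell}{\ell}=\frac{c_0(1-\Phi(y))+c_1\Phi(y)}{\phi(y)}=\int_0^\infty\big(c_0e^{-yt}+c_1e^{yt}\big)e^{-t^2/2}\,dt.$$
So $\tau$ is concave in $y$, and Lemma A.1 applies.

For the second bound, define $y$ instead by $dy/ds=1/\bar\ell(s)$, and let $\beta$ be the slope of $\bar\ell$. When $s$ is uniform, $y$ has density proportional to $e^{\beta y}$ on an interval.

If $\bar\ell$ vanishes at an endpoint, say $\bar\ell(s)=\beta s$, then $\bar\tau=-\beta^{-2}\log s$ is affine in $y$. The other endpoint is symmetric. Otherwise the interval is bounded, and $\bar\tau$ is positive inside it and zero at both ends. Differentiating in $y$ gives
$$\bar\tau_y=(K(1/\bar\ell))'(s)-\beta\bar\tau,\qquad\bar\tau_{yy}=-1-\beta\bar\tau_y,\qquad\bar\tau_{yyy}=-\beta\bar\tau_{yy}.$$
Hence $\bar\tau_{yy}$ has constant sign, and the boundary values force that sign to be negative. In both cases Lemma A.1 applies. This proves (11).

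By (10), $1/\bar\ell-1/\ell=\tau/\bar\ell$. Multiply by $K(1/\bar\ell)$ and integrate:
$$\bar v-\int_0^1\!\!\int_0^1\frac{k(s,t)}{\ell(s)\bar\ell(t)}\,ds\,dt=\int_0^1\tau\bar\tau.$$
The double integral is at most $\sqrt{v\bar v}$, because $k$ is a covariance kernel. The right side is at most $2v\bar v$, by (11) and the Cauchy–Schwarz inequality. Dividing by $\bar v\sqrt v$ gives $\bar v^{-1/2}\ge v^{-1/2}-2v^{1/2}$, as required. ∎

### A.5 Proof of Theorem 4.1

Write $\delta_j=\delta_\Phi(X_j)$ and $S=X_1+X_2$, and assume $\delta_1\le\delta_2$. If $\delta_2\ge1/4$, the result follows from Theorem 3.1. Otherwise put
$$A=\frac1{\delta_1},\qquad Q=\frac1{\delta_2}-4>0,\qquad a=\sqrt{\frac A{A+Q}},\qquad b=\sqrt{\frac Q{A+Q}}.$$
The variables $V_j=v_{X_j}(X_j)$ are independent and have means $\delta_j$. Lemmas 4.2, 2.1(a) and 4.3 give
$$v_S(S)^{-1/2}\ge\mathbb E\big[aV_1^{-1/2}+b\,\theta(V_2)\mid S\big].$$
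By Jensen's inequality,
$$\delta_\Phi(S)\le\mathbb E\big[aV_1^{-1/2}+b\,\theta(V_2)\big]^{-2}.$$

For $r\ge0$, the function $v\mapsto(av^{-1/2}+r)^{-2}$ has decreasing derivative $a/(a+r\sqrt v)^3$. It is therefore concave, and by independence we may replace $V_1$ with its mean. This yields
$$\delta_\Phi(S)\le b^{-2}\,\mathbb E\psi(V_2),\qquad\psi(v)=(\gamma+\theta(v))^{-2}, \tag{12}$$
where
$$\gamma=\frac{a\sqrt A}b=\frac A{\sqrt Q}\ge\frac{Q+4}{\sqrt Q}\ge4.$$

We show that the tangent line $t$ to $\psi$ at $\delta_2$ lies above $\psi$ on $(0,\infty)$. On $(0,\frac12)$, the sign of $\psi''$ is that of
$$4v^3\{3\theta'^2-(\gamma+\theta)\theta''\}=\sqrt v\,(3+2v)\Big\{\frac{16\sqrt v\,(1+v)}{3+2v}-\gamma\Big\}.$$
The fraction is increasing and equals $20/7<4$ at $v=\frac14$. Thus, for some $v_0\in(\frac14,\frac12]$, the function $\psi$ is concave on $(0,v_0]$ and convex on $[v_0,\frac12]$.

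It follows that $t\ge\psi$ on $(0,v_0]$ and that the slope of $t$ is at least $\psi'(\frac14)$. Since $\theta(\frac14)=1$ and $\theta'(\frac14)=-6$,
$$t(\tfrac12)\ge\psi(\tfrac14)+\tfrac14\psi'(\tfrac14)=\frac{\gamma+4}{(\gamma+1)^3}\ge\frac1{\gamma^2}=\psi(\tfrac12).$$
The last inequality is $\gamma^2\ge3\gamma+1$, which holds for $\gamma\ge4$. Convexity now gives $t\ge\psi$ on $[v_0,\frac12]$. Beyond $\frac12$, the function $\psi$ is constant and $t$ is increasing.

Therefore $\mathbb E\psi(V_2)\le\mathbb E\,t(V_2)=\psi(\delta_2)$. As $\theta(\delta_2)^2=Q+4\delta_2\ge Q$, inequality (12) gives
$$\delta_\Phi(S)\le\big(a\sqrt A+b\sqrt Q\big)^{-2}=\frac1{A+Q}.\qquad∎$$

### A.6 Proof of Theorem 4.4

Inequality (5) is unchanged by rescaling $G$, so assume $\mathrm{Var}(G)=1$. In this subsection, $v_X$ refers to the target $G$, and $C$ denotes universal constants that may change from line to line.

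Let $\tilde P=u_X(X,\frac12)$ be the mid-p-value. For nonconstant $X$, put
$$L_X=\frac{p(X)}{I(\tilde P)},\qquad\bar L_X=\frac1{\bar\ell_X(X,\frac12)}.$$
The first auxiliary lemma passes between $G$ and the normal target, at the cost of changing the order of the moments. The second recovers that loss from independence.

**Auxiliary Lemma A.2.** *For a log-concave target of variance one and a discrete $X$:*

*(a) $\sum_xp(x)^3\le24\,\delta_G(X)$.*

*(b) If $X$ is nonconstant, then $\mathbb E[v_X(X)1_A]\le C(\mathbb EL_X^4)^{1/2}\,\mathbb P(A)^{1/4}$ for every event $A$.*

*(c) If $X$ is nonconstant, then $\mathbb E\bar L_X^{1/2}\le C(1-\Delta(X))^{-1/2}\delta_G(X)^{1/4}$.*

*Proof.* Since $V(I_G)=1$, Lemma 2.1(b) gives
$$m(u)/\sqrt{12}\le I_G(u)\le\sqrt2. \tag{13}$$
Write $\mu=m(\tilde P)$. The function $m^{-2/3}$ is convex and $\tilde P=\mathbb E(U\mid X)$, so
$$\mathbb E\mu^{-2/3}\le\mathbb E\,m(U)^{-2/3}<5. \tag{14}$$

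(a) The upper bound in (13) gives $v_X(x)\ge p(x)^2/24$.

(b) The normal tail estimate $I(u)\sim u\sqrt{2\log(1/u)}$ as $u\to0$, together with symmetry, gives $I\le Cm^{11/12}$. By Lemma 2.1(b) and (13),
$$v_X(X)\le\frac{p(X)^2}{2I_G(\tilde P)^2}\le\frac{6\,p(X)^2}{\mu^2}\le CL_X^2\,\mu^{-1/6}.$$
Apply Hölder's inequality with exponents $2,4,4$, and then (14).

(c) The sum $m(F(X-))+m(F(X))$ equals $2\mu$ if the quantile interval lies on one side of $\frac12$. Otherwise it equals $1-p(X)$. In both cases it is at least $2\mu(1-\Delta(X))$. Since $I\ge2\phi(0)m\ge m/2$,
$$\bar L_X\le\frac{2p(X)}{(1-\Delta(X))\,\mu}.$$
Hölder's inequality gives
$$\mathbb E\big[p(X)^{1/2}\mu^{-1/2}\big]\le\big(\mathbb E\,p(X)^2\big)^{1/4}\big(\mathbb E\mu^{-2/3}\big)^{3/4}.$$
Now use (a) and (14). ∎

**Auxiliary Lemma A.3.** *Let $X_1,\dots,X_n$ be independent, discrete and nonconstant, with sum $S$. Put $\kappa_j=(1-\Delta(X_j))^2/\delta_G(X_j)$ and $\kappa=\sum_j\kappa_j$. If $\max_j\kappa_j\le\kappa/8$, then $\mathbb EL_S^4\le C\kappa^{-2}$.*

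*Proof.* Put $\lambda_j=\kappa_j/\kappa$ and $\xi_j=\sqrt{\kappa_j}\,\bar L_{X_j}$. The $\xi_j$ are independent, and $\mathbb E\xi_j^{1/2}\le C$ by Lemma A.2(c).

Apply Lemma 4.2 with $X_0=0$, $a_0=0$, $a_j=\sqrt{\lambda_j}$ and $s=\frac12$. Together with the arithmetic–geometric mean inequality, it gives
$$\frac1{L_S}\ge\sqrt\kappa\ \mathbb E\Big[\sum_j\frac{\lambda_j}{\xi_j}\ \Big|\ S\Big]\ge\sqrt\kappa\ \mathbb E\Big[\prod_j\xi_j^{-\lambda_j}\ \Big|\ S\Big].$$
By Jensen's inequality, independence and $8\lambda_j\le1$,
$$\kappa^2\,\mathbb EL_S^4\le\prod_j\mathbb E\,\xi_j^{4\lambda_j}\le\prod_j\big(\mathbb E\,\xi_j^{1/2}\big)^{8\lambda_j}\le C^8.\qquad∎$$

*Proof of Theorem 4.4.* Write $S=\sum_jX_j$, $\Delta_j=\Delta(X_j)$ and $\delta_j=\delta_G(X_j)$.

Suppose first that every $\Delta_j\le\frac12$. If some $\kappa_j>\kappa/8$, Theorem 3.1 gives $1/\delta_G(S)\ge1/\delta_j\ge\kappa/8$. Otherwise Lemmas A.2(b) and A.3 give $\delta_G(S)\le C/\kappa$. Since $\kappa_j\ge1/(4\delta_j)$, in both cases
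$$\frac1{\delta_G(S)}\ge c_1\sum_j\frac1{\delta_j} \tag{15}$$
for a universal $c_1\in(0,1]$.

In general, let $\mathcal J=\{j:\Delta_j\le\frac12\}$. By Theorem 3.1 and (15),
$$\frac1{\delta_G(S)}\ge c_1\sum_{j\in\mathcal J}\frac{1-\Delta_j}{\delta_j}. \tag{16}$$
For $j\notin\mathcal J$, Lemma A.2(a) gives $\delta_j\ge1/192$. Hence
$$\sum_{j\notin\mathcal J}\frac{1-\Delta_j}{\delta_j}\le192\,D,\qquad D=\sum_{j\notin\mathcal J}(1-\Delta_j). \tag{17}$$

The Kolmogorov–Rogozin inequality [13, Chapter III], with window length tending to zero, states that
$$\Delta\Big(\sum_{j\in\mathcal B}X_j\Big)\le C_0\Big(\sum_{j\in\mathcal B}(1-\Delta_j)\Big)^{-1/2}$$
for every set of indices $\mathcal B$, where $C_0$ is universal. Put $D_0=4C_0^2$. Group the indices outside $\mathcal J$ successively into blocks on which $\sum(1-\Delta_j)\in[D_0,D_0+1)$, until the remainder has total less than $D_0$.

If there are $r\ge0$ blocks, then $D\le(r+1)(D_0+1)$. Each block sum has largest mass at most $\frac12$ and discrepancy at most $1$. Applying (15) to the block sums, and using Theorem 3.1 and $\delta_G(S)\le1$, we obtain
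$$\frac1{\delta_G(S)}\ge\max(1,c_1r)\ge\frac{c_1(r+1)}2\ge\frac{c_1D}{2(D_0+1)}.$$
Average this bound with (16) and use (17). ∎

### A.7 Proof of Corollary 2

Assume $\mathrm{Var}(G)=1$ and write $\sigma^2=\mathrm{Var}(X)$. Each Bernoulli summand satisfies $1-\Delta(X_j)\ge\mathrm{Var}(X_j)$ and $\delta_G(X_j)\le1$. Theorem 4.4 therefore gives $1/\delta_G(X)\ge\max(1,c\sigma^2)$, which proves the upper bound.

By Chebyshev's inequality, at most $4\sigma+1$ integers together carry probability at least $3/4$. Hölder's inequality then gives $\sum_xp(x)^3\ge(3/4)^3/(4\sigma+1)^2$. The lower bound follows from Lemma A.2(a). ∎

### A.8 Proof of Theorem 4.5

Assume $\mathrm{Var}(G)=1$, and put $x_j=(j-\mathbb ES_n)/(\sigma\sqrt n)$. Gnedenko's local limit theorem [13, Chapter VII] and the central limit theorem give
$$\sigma\sqrt n\ \mathbb P(S_n=j)=\phi(x_j)+o(1),\qquad u_{S_n}(j,s)=\Phi(x_j)+o(1),$$
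uniformly in $j\in\mathbb Z$ and $s\in[0,1]$.

Fix $M>0$. Since $I_G$ is continuous and positive on $(0,1)$, formula (3) yields
$$v_{S_n}(j)=(1+o(1))\frac{\phi(x_j)^2}{12n\sigma^2I_G(\Phi(x_j))^2}$$
uniformly for $|x_j|\le M$. The points $x_j$ have spacing $1/(\sigma\sqrt n)$, so
$$n\sum_{|x_j|\le M}\mathbb P(S_n=j)\,v_{S_n}(j)\to\frac1{12\sigma^2}\int_{-M}^M\frac{\phi(x)^3}{I_G(\Phi(x))^2}\,dx. \tag{18}$$
Letting $M\to\infty$ proves the lower bound.

Now let $G$ be log-concave and $n\ge8$. Lemmas A.2(b) and A.3 give
$$n\,\mathbb E[v_{S_n}(S_n)1_A]\le C_1\mathbb P(A)^{1/4},$$
where $C_1$ depends on neither $n$ nor $A$. Taking $A$ to be the whole space shows that $J_G<\infty$. By Chebyshev's inequality, the terms omitted from the left side of (18) contribute at most $C_1M^{-1/2}$. Let $n\to\infty$ and then $M\to\infty$. ∎

### A.9 Proof of Corollary 3

Let $Y\sim G$ and $X=\lfloor Y/h\rfloor$. For small $h>0$, the variable $X$ has maximal span 1. As $h\to0$, we have $h^2\,\mathrm{Var}(X)\to\mathrm{Var}(G)$.

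Because $Y$ has a density, the Riemann–Lebesgue lemma shows that the fractional part of $Y/h$ converges in law to the uniform distribution. Thus
$$\delta_G(X)\le\mathbb E\big(Y-h(X+\tfrac12)\big)^2=(1+o(1))\frac{h^2}{12}.$$

Apply the hypothesis to independent copies of $X$, divide by $n$, and let $n\to\infty$. The lower bound in Theorem 4.5 gives
$$\frac c{\delta_G(X)}-C\le\frac{12\,\mathrm{Var}(X)}{J_G},$$
where the right side is zero if $J_G=\infty$. Multiplying by $h^2/12$ and letting $h\to0$ gives $c\le\mathrm{Var}(G)/J_G$.

The Gaussian Poincaré inequality [6] states that $\mathrm{Var}\,T(N)\le\mathbb E\,T'(N)^2$, with equality only for affine $T$. Hence $\mathrm{Var}(G)/J_G\le1$, with equality only for normal $G$.

Finally, if (4) holds for $\delta_G$ with a finite additive constant, induction gives the hypothesis with $c=1$, so $G$ is normal. Conversely, rescaling Theorem 4.1 gives (4) for any normal target, with constant $4/\mathrm{Var}(G)$. ∎
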